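# How Noise and Model Error Compound in Reinforcement Learning with Inaccurate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbeel, Quigley and Ng (2006) showed that a model whose derivatives are accurate to within $\epsilon$, corrected by real-life trials, yields a policy with gradient $O(\epsilon)$ in a deterministic system. They left stochastic systems open. We study how many trials this guarantee costs, independently of dimension, when the system has noise of size $\sigma$ and unknown distribution. We assume that the model, policy and reward have four bounded derivatives, and that computation in the model is free. For additive noise with $\sigma=\epsilon^\alpha$ and $0<\alpha<1/2$, reaching a sufficiently large constant multiple of $\epsilon$ takes $\Theta(\sigma^4/\epsilon^3)$ trials. This is polynomially more than the same accuracy costs when the model's derivatives are exact. For $1/2\le\alpha\le1$ the cost is $\sigma^2/\epsilon^2$, up to an arbitrarily small power of $\epsilon$. The lower bounds hold for all learners, with horizon one and polynomial dimension. If the noise may depend on the action and $\sigma\gg\sqrt\epsilon$, no dimension-independent number of trials gives the guarantee.

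## 1. Introduction

A policy optimized in an inaccurate model can perform poorly in the real system. Abbeel et al. (2006) proposed to *ground* the model: run the current policy, add time-dependent biases that make the model reproduce the observed trajectory, and improve the policy in the corrected model. If the system is deterministic and the model's derivatives have error at most $\epsilon$, this drives the true policy gradient down to $O(\epsilon)$. They remarked that their argument tolerates only very limited randomness, and posed stochastic dynamics as an open direction.

Consider a driver practicing a turn on a gusty day. One attempt no longer tells her how far off her picture of the car is, so she must average several. As she changes her line through the turn, that average goes out of date. Estimating a bias to precision $\epsilon$ under noise $\sigma$ takes about $\sigma^2/\epsilon^2$ trials. The question is how many times a learner must pay this price.

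We show that the answer changes at $\sigma=\sqrt\epsilon$. For additive noise and a target gradient norm $\delta\ge\epsilon$, every learner needs

$$\Omega\!\left(\frac{\sigma^2}{\delta^2}+\frac{\epsilon\,\sigma^4}{\delta^4}\right)$$

trials in the worst case. We also give an algorithm, which assumes four bounded derivatives. At accuracy $O(\epsilon)$ it matches this bound up to constants when $\sigma$ is polynomially larger than $\sqrt\epsilon$. It matches the exponent when $\epsilon\le\sigma\le\sqrt\epsilon$.

For example, take $\sigma=\epsilon^{1/4}$ and accuracy $O(\epsilon)$. The standard analysis of stochastic gradient ascent gives $O(\epsilon^{-7/2})$ trials. The optimal number is $\Theta(\epsilon^{-2})$. With exact model derivatives, $O(\epsilon^{-3/2})$ trials suffice. Thus a model error too small to spoil any single gradient estimate still makes learning polynomially more expensive.

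We count only real trials, and our algorithm solves nonconvex problems in the model exactly. We seek bounds that do not grow with the dimension, since avoiding that growth was the original reason to use a model.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results and proves the upper bound. Section 5 constructs the systems that prove the lower bounds.

## 2. Preliminaries

States lie in $\mathbb R^n$, actions in $\mathbb R^p$ and policy parameters in $\mathbb R^q$. Norms are Euclidean for vectors and operator norms for derivatives. From a fixed state $s_0$, the policy $\pi_\theta$ generates

$$a_t=\pi^{(t)}_\theta(s_t),\qquad s_{t+1}=f_t(s_t,a_t)+\xi_t(s_t,a_t,\omega_t),\qquad 0\le t<H.$$

The random variables $\omega_t$ are independent and are drawn afresh in each trial. The utility is $U(\theta)=\mathrm E\sum_{t=0}^HR(s_t)$, and the model is $\hat f_t$. For parameters $\epsilon,\sigma,\lambda\in[0,1]$ we assume the following.

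- **(A1)** The model error $e_t=f_t-\hat f_t$ is continuously differentiable, with $\|De_t\|\le\epsilon$.
- **(A2)** The derivatives of orders one to four of $\hat f_t$, $R$ and $(\theta,s)\mapsto\pi_\theta^{(t)}(s)$ are bounded by $C$. The reward is bounded above, and $\sup U-U(0)\le1$.
- **(A3)** For each $(s,a)$ we have $\mathrm E\,\xi_t=0$ and $\mathrm E\|\xi_t\|^4\le\sigma^4$. Each $\xi_t(\cdot,\cdot,\omega)$ is continuously differentiable, with Jacobian bounded by $\lambda$.

The noise is *additive* if $\lambda=0$. We write $\bar\epsilon=\epsilon+\sigma\lambda$.

A *learner* knows the model, the reward, the policy class and the constants above. It does not know $e_t$ or the noise distribution. It runs policies adaptively, observes their trajectories, and may use randomness and unlimited computation. It *reaches accuracy $\delta$* if, on every admissible system, its output satisfies $\|\nabla U(\theta)\|\le\delta$ with probability at least $2/3$.

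For $b=(b_0,\dots,b_{H-1})$, let $\Phi(\theta,b)$ be the return of $\pi_\theta$ under the deterministic dynamics $\hat f_t+b_t$. The learner knows $\Phi$. A trial of $\pi_\theta$ reveals the *bias vector*

$$B_\theta=\big(s_{t+1}-\hat f_t(s_t,a_t)\big)_{t<H}.$$

With these biases the model reproduces the trial, so $U(\theta)=\mathrm E\,\Phi(\theta,B_\theta)$. Let $m_\theta=\mathrm EB_\theta$.

## 3. Algorithm

The inputs are an integer $k\ge1$ and $\delta\in(0,1]$ with $\delta\ge\bar\epsilon$. Set

$$\nu=\max\{\sigma^2,\delta\},\quad J=1+\lceil\nu^{-1/k}\rceil,\quad M=\lceil\nu/\delta\rceil,\quad S=\min\{M,\lfloor\delta/\bar\epsilon\rfloor\},\quad\gamma=K_0\delta.$$

Here $K_0$ is a large constant depending on $C$ and $H$, and $S=M$ if $\bar\epsilon=0$. To *ground at $\theta$ to precision $r$* means to run $1+\lfloor\sigma^2/r^2\rfloor$ trials of $\pi_\theta$ and let $m$ be the average of their bias vectors.

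1. Set $\theta=0$, and let the penalty function $P$ be zero.
2. Repeat the following round $k$ times. Set $\theta_0=\theta$. For $i=0,\dots,J-1$, ground at $\theta_i$ to precision $\nu$ and let $\theta_{i+1}$ maximize
$$F_i(\theta')=\Phi(\theta',m)-P(\theta')-\gamma\|\theta'-\theta_i\|.$$
Then draw $i$ uniformly from $\{0,\dots,J-1\}$, set $\theta=\theta_i$, and add $2\gamma\|\cdot-\theta_i\|$ to $P$.
3. Run $M$ stages, each consisting of steps 4–6.
4. In stages $1,S+1,2S+1,\dots$ only, set $\bar\theta=\theta$, ground at $\bar\theta$ to precision $\delta$, and define
$$\Psi(\theta',b)=\Phi(\theta',b)-\Phi(\theta',m)-D_b\Phi(\theta',m)(b-m).$$
5. Let $g$ be the average of $\nabla_\theta\Psi(\theta,b)$ over the bias vectors $b$ of $M^2$ fresh trials of $\pi_{\bar\theta}$.
6. Make the following move $M$ times. Let $\theta^+$ maximize
$$\Phi(\theta',m)+g^\top\theta'-P(\theta')-\gamma\|\theta'-\theta\|\quad\text{over }\|\theta'-\theta\|\le1/M.$$
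Add to $g$ the average of $\nabla_\theta\Psi(\theta^+,b)-\nabla_\theta\Psi(\theta,b)$ over $M$ fresh trials of $\pi_{\bar\theta}$. Set $\theta=\theta^+$.
7. Return one of the $M^2$ points $\theta^+$, chosen uniformly.

Step 2 uses the model globally, until the penalized utility is within $O(\nu)$ of its maximum in expectation. Steps 3–6 finish the climb locally. The vector $m$ tracks the model's bias, and $g$ tracks the part of the gradient that comes from the spread of the noise.

## 4. Theoretical Results

Section 4.1 bounds the errors of a grounded model and explains the rate informally. Section 4.2 gives the formal results. In Lemma 1 and the proof of Theorem 2, $O(\cdot)$ hides constants that depend only on $C$ and $H$, and not on $K_0$.

### 4.1. Errors of the Grounded Model

**Lemma 1.** *Under (A1)–(A3) there is $L=L(C,H)$ such that, for all $\theta,\bar\theta,m$,*

$$\mathrm E\|B_\theta-m_\theta\|^4\le(L\sigma)^4,\tag{1}$$

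$$|U(\theta)-\Phi(\theta,m)|\le L\big(\bar\epsilon\|\theta-\bar\theta\|+\|m-m_{\bar\theta}\|+\sigma^2\big),\tag{2}$$

$$\|\nabla U(\theta)-\mathrm E\nabla_\theta\Phi(\theta,B_{\bar\theta})\|\le L\bar\epsilon\,(1+\|\theta-\bar\theta\|).\tag{3}$$

*Proof.* By the chain rule, the derivatives of $\Phi$ of orders one to four are $O(1)$. Write $x_t=(s_t,a_t)$. Then $\|D_\theta x_t\|=O(1)$ for every outcome of the noise, and the $t$-th block of $B_\theta$ is $e_t(x_t)+\xi_t(x_t,\omega_t)$.

Since $\omega_t$ is independent of $x_t$, each realized noise vector has $L^4$ norm at most $\sigma$. The trajectory therefore stays within $O(\sigma)$ in $L^4$ of the noiseless one. So $B_\theta$ is within $O(\sigma)$ in $L^4$ of a constant, which gives (1).

Next, $D_\theta B_\theta=O(\epsilon)+Y$, where $Y$ has blocks $D\xi_t\,D_\theta x_t$. We have $\|Y\|=O(\lambda)$. Differentiating $\mathrm E\,\xi_t=0$ and using independence gives $\mathrm EY=0$. Hence, if $u$ is a function whose first two derivatives are $O(1)$,

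$$D_\theta\,\mathrm E\,u(B_\theta)=O(\epsilon)+\mathrm E\big[(\nabla u(B_\theta)-\nabla u(m_\theta))^\top Y\big]=O(\bar\epsilon).\tag{4}$$

Taking $u=\Phi(\theta,\cdot)$ for a fixed $\theta$ gives

$$|U(\theta)-\mathrm E\,\Phi(\theta,B_{\bar\theta})|=O(\bar\epsilon\|\theta-\bar\theta\|).\tag{5}$$

A second-order Taylor expansion about $m_{\bar\theta}$ now gives (2). Letting $\theta\to\bar\theta$ in (5) gives (3) at $\theta=\bar\theta$. Applying (4) to the directional derivatives of $\Phi$ in $\theta$ gives (3) in general. □

Even with the right bias, (2) leaves an unknown function of height $\sigma^2$. Climbing it at slope $\delta$ can take a path of length $\sigma^2/\delta$. Along that path the bias changes by $\delta$ over each distance $\delta/\epsilon$, and measuring it again costs $\sigma^2/\delta^2$ trials. This suggests a total of

$$\frac{\sigma^2}{\delta}\cdot\frac\epsilon\delta\cdot\frac{\sigma^2}{\delta^2}=\frac{\epsilon\sigma^4}{\delta^4}.$$

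The difficulty is to show that a learner who knows the whole model cannot skip ahead along the path.

### 4.2. Formal Results

Below, $c>0$ and $C_0$ are absolute constants. The lower bounds use $H=1$. They extend to larger $H$ by sending all later states to zero.

**Theorem 1.** *Let $0<\epsilon\le\delta\le c$ and $0<\sigma\le1$. There is a family of systems with a common model, reward and policy class, satisfying (A1)–(A3) with additive noise, $H=1$, $C=C_0$ and $n,p,q=O(\delta^{-4})$, on which every learner that reaches accuracy $\delta$ needs at least*

$$c\left(\frac{\sigma^2}{\delta^2}+\frac{\epsilon\sigma^4}{\delta^4}\right)$$

*trials.*

**Theorem 2.** *Assume (A1)–(A3). Let $k\ge1$ be an integer, and let $\delta\in(0,1]$ satisfy $\delta\ge\bar\epsilon$. The algorithm of Section 3 reaches accuracy $4K_0k\delta$, and its number of trials is*

$$O\!\left(\frac{\sigma^2}{\delta^2}+\frac{\bar\epsilon\sigma^4}{\delta^4}+\frac{\sigma^6}{\delta^3}+k\nu^{-1/k}\Big(1+\frac{\sigma^2}{\nu^2}\Big)\right),\qquad\nu=\max\{\sigma^2,\delta\}.$$

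The next result shows that the accuracy cannot be improved beyond order $\bar\epsilon$ without paying for the dimension.

**Theorem 3.** *Let $\epsilon,\lambda\le\sigma\le1$ with $\bar\epsilon>0$. For every large $q$ there is a family of systems with $q$ policy parameters, satisfying (A1)–(A3) with $H=1$ and $C=C_0$, on which reaching accuracy $c(\epsilon+\sigma\lambda)$ needs at least $cq$ trials.*

In particular, if $\lambda=\sigma\gg\sqrt\epsilon$, no dimension-independent number of trials reaches accuracy $O(\epsilon)$. For additive noise we obtain the following rates.

**Corollary 1.** *Fix $C\ge C_0$, $H$ and $\alpha\in(0,1]$, and let the noise be additive with $\sigma=\epsilon^\alpha$. Let $N_K$ be the least number of trials that suffices to reach accuracy $K\epsilon$ under (A1)–(A3) in all dimensions. As $\epsilon\to0$:*

1. *If $\alpha<1/2$, then $N_K=\Theta(\sigma^4/\epsilon^3)$ for every sufficiently large constant $K$. If the model's derivatives are exact, the same accuracy takes only $O(\sigma^2/\epsilon^2+\sigma^6/\epsilon^3)$ trials.*
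2. *If $\alpha\ge1/2$, then for every $\eta>0$ and every sufficiently large constant $K$, we have $N_K=\Omega(\sigma^2/\epsilon^2)$ and $N_K=O(\sigma^2/\epsilon^{2+\eta})$.*

*Proof.* The lower bounds are Theorem 1 with $\delta=K\epsilon$. For the upper bounds, use Theorem 2 with $\delta=\epsilon$. If $\alpha<1/2$, then $\nu=\sigma^2$, and a fixed $k\ge\alpha/(1-2\alpha)$ makes the last term $O(\sigma^2/\epsilon^2)$. The second term then dominates, and it vanishes when the derivatives are exact. If $\alpha\ge1/2$, then $\nu=\epsilon$, and we take $k\ge1/\eta$. □

*Proof of Theorem 2.* Write $W=U-P$, and call $\sup W-W(\theta)$ the *gap*. By (1), grounding at $\theta$ to precision $r$ gives $\mathrm E\|m-m_\theta\|\le Lr$.

*The global phase.* Fix a round of step 2, and take $K_0\ge L$. Put $\eta_i=L(\|m-m_{\theta_i}\|+\sigma^2)$, so that $\mathrm E\eta_i=O(\nu)$. By (2), for all $\theta'$,

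$$W(\theta')-2\gamma\|\theta'-\theta_i\|-\eta_i\le F_i(\theta')\le F_i(\theta_{i+1})\le W(\theta_{i+1})+\eta_i.$$

If index $i$ is drawn, the new gap is therefore at most $W(\theta_{i+1})-W(\theta_i)+2\eta_i$. The average over $i$ telescopes, so

$$\mathrm E[\text{new gap}]\le\mathrm E[\text{old gap}]/J+O(\nu).$$

We have $J\ge2$ and $J^{-k}\le\nu$. Hence the expected gap after $k$ rounds is $O(\nu)$. From then on $P$ is fixed and $2k\gamma$-Lipschitz.

*Gradient error in the local phase.* For a move from $\theta$, let $\zeta$ be the maximum of $\|\nabla U(\theta')-\nabla_\theta\Phi(\theta',m)-g\|$ over the ball in step 6. Let $\bar\Psi(\cdot)=\mathrm E\,\Psi(\cdot,B_{\bar\theta})$, with $m$ held fixed. The vector inside the norm is the sum of

$$\nabla U(\theta')-\mathrm E\nabla_\theta\Phi(\theta',B_{\bar\theta}),\qquad\nabla_\theta D_b\Phi(\theta',m)(m_{\bar\theta}-m),$$
$$\nabla\bar\Psi(\theta')-\nabla\bar\Psi(\theta),\qquad\nabla\bar\Psi(\theta)-g.$$

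The first term is $O(\delta)$ by (3), because $\|\theta'-\bar\theta\|\le S$ and $\bar\epsilon S\le\delta$. The second has a uniform bound with expectation $O(\delta)$.

For the other two, Taylor's theorem bounds both $\|\nabla_\theta\Psi\|$ and $\|\nabla^2_\theta\Psi\|$ by $O(\|b-m\|^2)$. This is where the fourth derivatives are used. By (1), $\mathrm E\|B_{\bar\theta}-m\|^4=O(\nu^2)$. So the third term has a uniform bound with expectation $O(\nu/M)=O(\delta)$.

The fourth term is a sum of conditionally centered errors, one from step 5 and at most $M$ from step 6. Its second moment is

$$O\!\left(\frac{\nu^2}{M^2}+M\cdot\frac{\nu^2M^{-2}}{M}\right)=O(\delta^2).$$

Thus $\mathrm E\zeta=O(\delta)$ for every move.

*Progress.* Call a move *long* if $\|\theta^+-\theta\|=1/M$. Comparing the objective of step 6 at $\theta^+$ and at $\theta$ gives

$$W(\theta^+)-W(\theta)\ge(\gamma-\zeta)\|\theta^+-\theta\|\ge\frac{\gamma\mathbf 1\{\text{long}\}-\zeta}{M}.$$

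Sum over the $M^2$ moves. The total gain is at most the gap, whose expectation is $O(\nu)=O(M\delta)$. So a uniformly chosen move is long with probability $O(\delta/\gamma)$. By Markov's inequality, it has $\zeta>\gamma$ with probability $O(\delta/\gamma)$. For large $K_0$, with probability at least $2/3$ neither happens.

In that case $\theta^+$ is an interior maximizer of a smooth function minus a $(2k+1)\gamma$-Lipschitz one. Hence $\|\nabla_\theta\Phi(\theta^+,m)+g\|\le(2k+1)\gamma$, and $\|\nabla U(\theta^+)\|\le(2k+2)\gamma\le4K_0k\delta$.

*Trials.* Step 2 uses at most $kJ(1+\sigma^2/\nu^2)$ trials. Steps 5 and 6 use $2M^3=O(1+\sigma^6/\delta^3)$. Step 4 grounds $\lceil M/S\rceil=O(1+\bar\epsilon\nu/\delta^2)$ times, with at most $1+\sigma^2/\delta^2$ trials each time. Whether $\nu=\delta$ or $\nu=\sigma^2$, this product is $O(1+\sigma^2/\delta^2+\bar\epsilon\sigma^4/\delta^4)$. □

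## 5. Hard Systems

In all our examples $H=1$ and $\pi_\theta(s)=\theta$. The next state consists of a copy of $\theta$ and some further coordinates, which the model predicts to be zero. We omit the constant $R(s_0)$. In this section $O(\cdot)$ hides absolute constants.

### 5.1. Building Blocks

Let $\rho(x)=\sqrt{1+\|x\|^2}$ and $\psi(x)=\nabla\rho(x)=x/\rho(x)$. Their derivatives of each fixed positive order are bounded independently of the dimension, and

$$D\psi=(I-\psi\psi^\top)/\rho.$$

Let $g$ be a centered isotropic Gaussian vector with $\mathrm E\|g\|^2\le1$, and let $v$ be a unit vector. By symmetry, $\mathrm E\,\psi(rv+g)=\varphi(r)v$ for an odd function $\varphi$ that does not depend on $v$. The eigenvalues of $D\psi$ lie in $[\rho^{-3},1]$. So $0\le\varphi'\le1$, and Jensen's inequality gives $\varphi'(r)\ge(2+r^2)^{-3/2}$. Thus

$$\varphi(r)\ge r/6\qquad(0\le r\le1).\tag{6}$$

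Let $\mathcal C\subset\{\pm d^{-1/2}\}^d$ be a maximal set with $|u^\top v|\le10^{-3}$ for distinct $u,v\in\mathcal C$. Put $c_0=10^{-6}/4$. By Hoeffding's inequality, $|\mathcal C|\ge\frac12e^{2c_0d}$, which is at least $e^{c_0d}$ once $c_0d\ge1$. We call the elements of $\mathcal C$ *keys*, and define

$$z_u(x)=u^\top x-0.8\rho(x),\qquad\mathcal K_u=\{x:z_u(x)\ge0\}.$$

The closed sets $\mathcal K_u$ are disjoint, because $\|u+v\|<1.6$ for distinct keys. Also $\|\nabla z_u\|\le2$.

**Lemma 2.** *Let $v$ be a unit vector, let $A,B\ge0$, and put*
$$\mathbf p=B\nabla z_v(x)-\psi(x)+A\,D\psi(x)v.$$
*Then $\|\mathbf p\|\ge0.4$ if either (a) $B\ge10$, or (b) $A\ge2000$ and $z_v(x)<1$.*

*Proof.* Put $r=1/\rho(x)$ and $\beta=v^\top\psi(x)$, so that $\beta^2\le\|\psi(x)\|^2=1-r^2$. The components of $\mathbf p$ along $v$ and orthogonal to $v$ satisfy

$$v^\top\mathbf p=B(1-0.8\beta)-\beta+Ar(1-\beta^2),$$
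$$\|\mathbf p_\perp\|=|1+0.8B+Ar\beta|\sqrt{1-r^2-\beta^2}.$$

In case (a), $v^\top\mathbf p\ge1$. In case (b), if $r\ge0.1$ then $v^\top\mathbf p\ge Ar^3-1\ge1$.

It remains to treat case (b) with $r<0.1$. Here $z_v(x)<1$ gives $\beta<0.9$. If $\beta\ge0$, then $\|\mathbf p_\perp\|\ge\sqrt{0.18}>0.4$. If $\beta<0$ and $v^\top\mathbf p<0.4$, then $|\beta|<0.4$ and $Ar<0.5$. This gives $\|\mathbf p_\perp\|\ge0.8\sqrt{0.83}>0.4$. □

### 5.2. Additive Noise: Proof of Theorem 1

Set $\kappa=4\delta$. It suffices to prove each of the two terms separately.

**The first term.** Let the next state be $(\theta,b)\in\mathbb R^2$, where $b\sim\mathcal N(\pm6\kappa,\sigma^2/2)$ and the sign is unknown. Let $R=-\kappa\rho(\theta)+\psi(\theta)\psi(b)$. Then (A1)–(A3) hold. For the plus sign and $\theta\le0$, (6) gives

$$U'(\theta)\ge\kappa\big(|\psi(\theta)|+\rho(\theta)^{-3}\big)\ge\kappa/2>\delta.$$

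The minus sign is symmetric, so a successful output identifies the sign. Each trial contributes $144\kappa^2/\sigma^2$ to the Kullback–Leibler divergence between the two cases. By Pinsker's inequality, $\Omega(\sigma^2/\delta^2)$ trials are needed.

**The system for the second term.** We hide $T$ keys $v_1,\dots,v_T\in\mathcal C$. The noise distribution determines which keys pay off, but reveals at most one bit of each key per trial. The model error reveals a key faster, but only to policies that already contain a neighboring key.

Let $\Lambda=12000$, let $\ell_0$ be a large absolute constant, and take $c$ small enough that $\kappa\Lambda\le1$. Set

$$\ell=\frac{\ell_0\delta}{\epsilon},\qquad T=\Big\lfloor\frac{\sigma^2}{100\kappa\ell}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{c_0\sigma^2}{64\Lambda^2\kappa^2}\Big\rfloor,\qquad d=\Big\lceil\frac{8N_0T}{c_0}\Big\rceil.$$

If $T=0$, then $\epsilon\sigma^4/\delta^4=O(\sigma^2/\delta^2)$ and we are done. So assume $T\ge1$. For large $\ell_0$ this implies $N_0\ge2$. Hence $N_0T=\Theta(\epsilon\sigma^4/\delta^4)$ and $dT=O(\delta^{-4})$.

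Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$G(z)=10\int_0^zh(y)\,h(\ell+1-y)\,dy,\qquad Q(\tau)=\int_0^\tau\big(1-2h(2y/\ell-1)\big)\,dy,$$

and $\chi(y)=h(2-2|y|)$. We use the following properties.

- $G$ vanishes on $(-\infty,0]$ and is at most $10(\ell+1)$. Its slope lies in $[0,10]$ and equals $10$ on $[1,\ell]$.
- $|Q'|\le1$, with $Q'=1$ for $\tau\le\ell/2$ and $Q'=-1$ for $\tau\ge\ell$.
- $\chi=1$ on $[-\frac12,\frac12]$, and $\chi=0$ outside $(-1,1)$.

The policy parameter is $\theta=(\tau,x_1,\dots,x_T)$, with $\tau\in\mathbb R$ and $x_j\in\mathbb R^d$. For $1\le j\le T$ put

$$\chi_j=\chi(\tau/\ell-j),\qquad X_j=1+\int_{-\infty}^{\tau/\ell-j}\chi(y)\,dy\in[1,3],\qquad\Gamma_j=h\big(z_{v_j}(x_j)/\ell\big).$$

Set $\Gamma_0=1$ and $\Gamma_{T+1}=0$. At any $\tau$, at most one even $j$ and one odd $j$ have $\chi_j\ne0$.

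The next state is $(\theta,b^0,b^1,w)$. For $i\in\{0,1\}$,

$$b^i=e^i(\theta)+g^i,\qquad e^i(\theta)=\kappa\Lambda\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(\Gamma_{j-1}+\Gamma_{j+1})\,v_j,\tag{7}$$

where $g^0,g^1$ are independent $\mathcal N(0,\frac{\sigma^2}{8d}I_d)$ vectors.

The vector $w$ has coordinates indexed by $(j,i,\varsigma)\in[T]\times[d]\times\{\pm1\}$. Independently for each $j$, draw $i$ uniformly. Set coordinate $(j,i,\operatorname{sign}v_{j,i})$ to $\pm\sigma/(2\sqrt T)$, with a fair random sign. All other coordinates are zero.

The reward does not depend on the hidden keys. With $\mu=\kappa T(4+\sigma^2)/\sigma^2$, it is

$$R=\kappa\Big(Q(\tau)-\sum_j\rho(x_j)\Big)+\sum_j\chi_j\,\psi(x_j)^\top\psi(b^{\,j\bmod2})+\sum_{\iota}\psi(w)_\iota^2\,R_\iota(\theta),\tag{8}$$

where

$$R_{(j,i,\varsigma)}(\theta)=\varsigma\,\mu X_j\sum_{u\in\mathcal C}\sqrt d\,u_i\,G(z_u(x_j)).$$

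Each nonzero coordinate of $w$ has $\psi(w)_\iota^2=\kappa/\mu$. The average over $i$ of $\operatorname{sign}(v_{j,i})\sqrt d\,u_i$ is $u^\top v_j$. Taking expectations in (8) therefore gives

$$\frac{U}{\kappa}=Q(\tau)-\sum_j\rho(x_j)+\sum_jA_j\,v_j^\top\psi(x_j)+\sum_jX_j\sum_{u\in\mathcal C}(u^\top v_j)\,G(z_u(x_j)),\tag{9}$$

where

$$A_j=\chi_j\,\varphi\big(\kappa\Lambda\chi_j(\Gamma_{j-1}+\Gamma_{j+1})\big)/\kappa\in[0,2\Lambda].$$

We have $\|\nabla A_j\|=O(1/\ell)$. By (6), $A_j\ge2000$ whenever $\chi_j=1$ and $\Gamma_{j-1}+\Gamma_{j+1}\ge1$.

**Lemma 3.** *For large $\ell_0$, every choice of keys satisfies (A1)–(A3) with $\lambda=0$ and $C=O(1)$.*

*Proof.* By (7), the model error has Jacobian $O(\kappa/\ell)=O(\epsilon/\ell_0)$, which gives (A1). The noise $(g^0,g^1,w)$ is centered and independent of $\theta$. Its fourth moment is at most $6\sigma^4/16$, which gives (A3).

For (A2), consider the three terms of (8). Each is bounded above.

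- The first has gradient at most $\kappa\sqrt{T+1}\le1$. Its higher derivatives are block diagonal, with bounded blocks.
- In the second, at most three summands are nonzero near any point. Each has bounded derivatives.
- In the third, $\mu\ell\le1$ and the sets $\mathcal K_u$ are disjoint. So every $R_\iota$ and its first four derivatives are $O(1)$. By the Cauchy–Schwarz inequality, the same holds for $(\theta,y)\mapsto\sum_\iota y_\iota^2R_\iota(\theta)$ on $\|y\|\le1$. Substituting $y=\psi(w)$ preserves these bounds.

Finally, (9) gives $U(\theta)-U(0)\le\kappa\big(\ell+4\Lambda+30T(\ell+1)\big)\le100\kappa\ell T\le1$. □

**Lemma 4.** *For large $\ell_0$, if $x_T\notin\mathcal K_{v_T}$ then $\|\nabla U(\theta)\|>\delta$.*

*Proof.* Write $z_j=z_{v_j}(x_j)$, and define

$$p_0=Q'(\tau)+\sum_j\chi_jG(z_j)/\ell,$$
$$\mathbf p_j=X_jG'(z_j)\nabla z_{v_j}(x_j)-\psi(x_j)+A_jD\psi(x_j)v_j.$$

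These differ from $\partial_\tau U/\kappa$ and $\nabla_{x_j}U/\kappa$, respectively, by at most $0.1$. Indeed, the terms of (9) with $u\ne v_j$ contribute at most $0.06$, because the $\mathcal K_u$ are disjoint. The gradients of the $A_j$, of which at most two are nonzero, contribute $O(1/\ell)$.

Since $0.3\kappa>\delta$, it suffices to show that $|p_0|\ge0.4$ or that some $\|\mathbf p_j\|\ge0.4$. Suppose not. By Lemma 2(a), every block $j$ is either *off* ($z_j<1$) or *on* ($z_j>\ell$). A block that is on has $\Gamma_j=1$.

If $\tau\le\ell/2$, then $p_0\ge1$. If $\tau>(T+\frac12)\ell$, then $p_0=-1$, because $G(z_T)=0$. So $|\tau/\ell-j|\le\frac12$ for some $j\in[T]$, and $\chi_j=1$.

If block $j$ were on, we would have $p_0\ge-1+10(\ell-1)/\ell\ge1$. So it is off, and Lemma 2(b) gives $A_j<2000$. Hence $\Gamma_{j-1}+\Gamma_{j+1}<1$. It follows that $j\ge2$ and that no neighboring block is on. But then $p_0\le-1+30/\ell<-0.4$, a contradiction. □

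It remains to show that the keys can only be found in order, and slowly. Draw them independently and uniformly from $\mathcal C$. Consider a learner that makes $N=N_0T-2$ trials, and treat its output as policy number $N+1$. Let $I_j$ be the index of its first policy with $x_j\in\mathcal K_{v_j}$, or $\infty$ if there is none. Put $I_0=0$ and $I_{T+1}=\infty$, and let $I_j'=\min\{I_{j-1},I_{j+1}\}$.

**Lemma 5.** *For each $j\in[T]$, the event $E_j=\{I_j<\infty\text{ and }I_j<I_j'+N_0\}$ has probability at most $e^{-N_0T}$.*

*Proof.* Fix the learner's randomness and all keys except $v=v_j$. The observations depend on $v$ in three places: the $j$-th block of $w$, the factor $\Gamma_j$, and the $j$-th summand of (7).

Define a modified process $\mathbb P_v$ by replacing $\Gamma_j$ with zero, and by deleting the $j$-th summand from trial $I_j'+N_0$ onward. Under the same noise, it agrees with the real process on all trials before $\min\{I_j,I_j'+N_0\}$. So $E_j$ has the same probability in both. The $j$-th summand vanishes before trial $I_j'$. Under $\mathbb P_v$ it is therefore nonzero in at most $N_0$ trials.

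Define $\mathbb P_0$ by also deleting that summand in every trial, and by choosing the index $\varsigma$ in the $j$-th block of $w$ uniformly. This process does not depend on $v$. Let $Z_v=d\mathbb P_v/d\mathbb P_0$, a product of one likelihood ratio per trial.

Under $\mathbb P_0$, the ratio for a trial has conditional second moment $2\exp(8d\|\Delta\|^2/\sigma^2)$. Here $\Delta$ is the summand retained by $\mathbb P_v$ in that trial, and $\|\Delta\|\le2\kappa\Lambda$. Dividing the running product of squared ratios by these conditional moments gives a martingale with mean one. At most $N_0$ of the vectors $\Delta$ are nonzero on any history, so

$$\mathrm E_0Z_v^2\le2^N\exp\big(32\Lambda^2\kappa^2dN_0/\sigma^2\big)\le2^Ne^{c_0d/2}.$$

On any history, the $N+1$ values of $x_j$ meet at most $N+1$ of the sets $\mathcal K_v$. So the average over $v$ of $\mathbb P_0(E_j)$ is at most $(N+1)e^{-c_0d}$. By the Cauchy–Schwarz inequality,

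$$\Pr(E_j)\le\big(2^Ne^{c_0d/2}\,(N+1)e^{-c_0d}\big)^{1/2}\le2^Ne^{-c_0d/4}\le e^{-N_0T}.\qquad□$$

With probability at least $1-Te^{-2T}>2/3$, no $E_j$ occurs. Suppose that this is so and that $I_T<\infty$. Then $I_T\ge I_{T-1}+N_0$. Moreover, whenever $1\le j<T$ and $I_j<I_{j+1}<\infty$, the failure of $E_j$ forces $I_j\ge I_{j-1}+N_0$. By downward induction, $I_T\ge N_0T>N+1$, which is impossible.

Hence, with probability greater than $2/3$, the output has $x_T\notin\mathcal K_{v_T}$ and fails by Lemma 4. The same holds for some fixed choice of keys. Reaching accuracy $\delta$ therefore takes at least $N_0T-1=\Omega(\epsilon\sigma^4/\delta^4)$ trials. This proves Theorem 1. □

### 5.3. Action-Dependent Noise: Proof of Theorem 3

Take $d=q$ and a single uniformly random key $v$. Write $y=v^\top\psi(\theta)$. The next state is $(\theta,b)$, where

$$b=\epsilon y/8+\omega\,(\sigma/2+\lambda y/4),\qquad\omega\sim\mathrm{Unif}[-1,1].$$

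Then $|b|\le\sigma$. Let $R=r(b)-\kappa\rho(\theta)$, where $\kappa=\bar\epsilon/48000$ and $r$ is a fixed smooth, compactly supported function equal to $b+b^2$ on $[-1,1]$. We have

$$\mathrm E\,r(b)=\epsilon y/8+\epsilon^2y^2/64+(\sigma/2+\lambda y/4)^2/3.$$

This expression varies by less than one, and (A1)–(A3) hold. Its derivative in $y$ is at least $\bar\epsilon/24=2000\kappa$. By Lemma 2(b) with $B=0$, we have $\|\nabla U(\theta)\|\ge0.4\kappa$ outside $\mathcal K_v$.

For every $\theta$ and $v$, the density of $b$ is at most four times the uniform density on $[-\sigma,\sigma]$. If the observations were uniform, the output would lie in $\mathcal K_v$ with probability at most $1/|\mathcal C|$. After $N$ real trials, this probability is therefore at most $4^Ne^{-c_0q}$. It reaches $2/3$ only if $N=\Omega(q)$. □

## 6. Related Work

Grounding a model along real trajectories is due to Abbeel et al. (2006). Heess et al. (2015) use a related gradient estimator in stochastic systems, and Fröhlich et al. (2022) use trajectory-based corrections in model-based policy optimization. Westenbroek et al. (2023) bound the bias and variance of the grounded gradient when the initial state is random. The standard analysis of stochastic gradient methods (Ghadimi & Lan, 2013) gives $O(\delta^{-2}+\sigma^2\delta^{-4})$ trials for accuracies above the bias.

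Bastani (2020) is closest to our question. For known dynamics and small additive noise, he shows that the model-based estimate of one gradient takes $\tilde\Theta(\sigma^2/\delta^2)$ samples, and he notes the difficulty of lower bounds for the whole optimization. Corollary 1 identifies when optimization with an inaccurate model costs polynomially more than that.

Objectives of the form $\mathrm E\,\Phi(\theta,B_\theta)$ also arise in performative prediction (Perdomo et al., 2020). Li and Wai (2024) analyze stochastic gradient methods for nonconvex losses in that setting. Inequality (5) is the analogue of the confidence bounds of Jagadeesan et al. (2022).

Our algorithm combines known devices. Its penalties follow Ekeland's (1974) variational principle and recursive regularization (Allen-Zhu, 2018). Its update of $g$ is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), applied to a Taylor remainder. Optimizing a linearly corrected proxy appears in Woodworth et al. (2023).

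Chains that must be discovered in order underlie the lower bounds of Carmon et al. (2020), and Arjevani et al. (2023) use noise to slow each link. Paczolay et al. (2026) prove oracle lower bounds for policy gradient methods. Chen et al. (2026) allow samples to be reused but charge for each evaluation. These results limit access to a black box, whereas our learner knows $\Phi$ entirely and replays every trial for free. Our decoy terms, indexed by nearly orthogonal vectors, resemble the construction of Feldman (2016). What our construction adds is the division of the chain between the second moments of the noise and the model error.

## 7. Discussion

For smooth systems with small noise, $\sigma=\sqrt\epsilon$ is the limit of being close to deterministic. For $\epsilon\le\sigma\le\sqrt\epsilon$, accuracy $O(\epsilon)$ costs little more than estimating the model's bias once. Polynomially above this limit, additive noise forces order $\sigma^2/\epsilon$ times as many trials. Action-dependent noise can then rule out the guarantee altogether, unless the number of trials grows with the dimension.

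Several questions remain. We have not matched the term $\sigma^6/\delta^3$ of Theorem 2, which can dominate only when $\delta>\epsilon/\sigma^2$. Our upper bound uses four bounded derivatives, where the deterministic theorem uses two. It also uses global optimization in the model, and we have not determined the trial complexity of computationally efficient learners.
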